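# A Short Proof that Shrinkage Rules Solve Variational Minimization Problems up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares problems with a weighted $\ell_q$-penalty are nonconvex for $q<1$. Ehler proved that one $q$-dependent shrinkage of frame coefficients nevertheless solves them up to a constant factor. We give a short, self-contained proof of this theorem, including the case $q=0$ and the uniformity in $q$. The original argument relies on the near-optimality of hard-shrinkage and on an interpolation theorem. Here one elementary inequality for $\min(|x|^2,\alpha|x|^q)$ does the work of both. The constants are explicit, and the data need not lie in the range of the operator.

**Keywords.** shrinkage, sparsity, bi-frames, near-minimizers.

## 1 Introduction

Many denoising methods expand a signal, shrink its coefficients, and synthesize the result. Chambolle, DeVore, Lee, and Lucier [1] interpreted wavelet shrinkage as the exact or approximate solution of a penalized least squares problem. If an operator couples the coefficients and the penalty is convex, a minimizer can be found by iterated shrinkage, cf. [2].

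Ehler [3, Theorem 4.1] treated bi-frames, operators with a bounded pseudo inverse, and exponents $q\in[0,2]$; see also the earlier contribution [4]. He showed that a large class of shrinkage rules yields closed formulas for minimizers up to a constant factor. His proof has three stages. The problem is first shown to be equivalent to a decoupled one. The given rule is then compared with hard-shrinkage, whose near-optimality is adapted from [1]. Finally, uniformity in $q$ is obtained by an appeal to interpolation. This last stage has to cover quasi-Banach spaces and also $\ell_0$, which is not a quasi-normed space, cf. [7].

We work directly with the quantity $\min(|x|^2,\alpha|x|^q)$, which bounds the cost of shrinking $x$ up to a constant, and with the inequality
$$
\min\big(|y+z|^2,\alpha|y+z|^q\big)\le 4\big(|y|^2+\alpha|z|^q\big).
$$
Summed over the coefficients, this inequality compares the shrinkage solution with any competitor. Integrated over $\alpha$, it gives the uniformity in $q$. We thus need no auxiliary minimization problem, no interpolation spaces, and no result from the literature.

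The ingredients have known origins. The dichotomy behind the displayed inequality is the one used for hard-shrinkage in [1]. The integration is the classical device of Peetre [6] and Sparr [8]; see [5, Theorem 9(a)] for a close version with exponents at least one. The operator identities (4.6) underlie [3, Proposition 4.3], and the estimate (4.3) condenses the computation in [3, Proposition 4.4]. Our contribution is the reduction of the whole theorem to two scalar inequalities and one integral.

Section 2 fixes the setting, and Section 3 defines shrinkage rules. The theorem is stated and proved in Section 4 and specialized to sparse approximation in Section 5. Section 6 concludes.

## 2 Variational Problems and Frames

### 2.1 Variational Minimization Problems

Let $L:\mathcal H\to\mathcal H'$ be a bounded linear operator between Hilbert spaces. We assume that a bounded linear operator $L^\#:\mathcal H'\to\mathcal H$ with $LL^\#L=L$ is given. Fix a countable set $\mathcal N$ and weights $\alpha_n\ge0$. For $q\in[0,2]$ and $u\in\ell_2=\ell_2(\mathcal N)$, put
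$$
P_q(u)=\sum_{n\in\mathcal N}\alpha_n|u_n|^q\in[0,\infty].
$$
We use $0^0=0$, so that $r\mapsto r^q$ is nondecreasing and multiplicative on $[0,\infty)$ also for $q=0$. An operator $A$ on $\ell_2$ is *bounded on $\ell_q^{(\alpha_n)}$, with bound $M$,* if $P_q(Au)\le MP_q(u)$ for all $u\in\ell_2$.

For data $h\in\mathcal H'$ and a frame $\{\tilde f_n\}_{n\in\mathcal N}$ of $\mathcal H$, the functional to be minimized over $g\in\mathcal H$ is
$$
\mathcal J_q(h,g)=\|h-Lg\|^2+P_q(\widetilde F^*g),\qquad \widetilde F^*g=(\langle g,\tilde f_n\rangle)_{n\in\mathcal N}. \tag{2.1}
$$
For statements that are uniform in $q$, we assume that there are constants $a,b$ with
$$
0<a\le\alpha_n\le b\quad\text{for all } n\in\mathcal N. \tag{2.2}
$$

### 2.2 Bi-frames

Let $\{f_n\}_{n\in\mathcal N}$ be a frame dual to $\{\tilde f_n\}_{n\in\mathcal N}$, and write $Fu=\sum_n u_nf_n$. All we use about this bi-frame is that $F:\ell_2\to\mathcal H$ and $\widetilde F^*:\mathcal H\to\ell_2$ are bounded and satisfy $F\widetilde F^*=\mathrm{id}_{\mathcal H}$.

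## 3 Shrinkage Rules

As in [3], a map $\varrho:\mathbb C\times[0,\infty)\to\mathbb C$ is a *shrinkage rule* with exponent $\rho\in(0,\infty]$ if, for some $C_1,C_2,D>0$,
$$
|x-\varrho(x,\lambda)|\le C_1\min(|x|,\lambda)\qquad(\lambda\ge0,\ x\in\mathbb C), \tag{3.1}
$$
$$
|\varrho(x,\lambda)|\le C_2|x|\,(|x|/\lambda)^\rho\qquad(\lambda>0,\ |x|\le D\lambda). \tag{3.2}
$$
Here $r^\infty=0$ for $0\le r<1$, and $1/\infty=0$. Decreasing $D$ preserves (3.2), so we take $D\le1$. We set
$$
B=\max(1+C_1,C_2),\qquad K=C_1^2+B^2/D.
$$
The $q$-dependent expression $\varrho(x,\alpha|x|^{q-1})$ is defined to be $0$ at $x=0$. By (3.1), its modulus is at most $B|x|$, so applying it entrywise preserves $\ell_2$.

## 4 Main Results

The two reconstructions in [3, Theorem 4.1] correspond to the two choices of $R$ below.

**Theorem 4.1 (Ehler).** *Let $\varrho$ be a shrinkage rule with $\rho\in[\frac12,\infty]$, and put $p=1/\rho$. Let $R=L^\#L$ or $R=\mathrm{id}_{\mathcal H}$, and suppose that*
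$$
T=\widetilde F^*L^\#LF\qquad\text{and}\qquad U=\widetilde F^*RF
$$
*are bounded on $\ell_p^{(\alpha_n)}$. Then there is $C>0$ such that, for $q=p$,*
$$
\mathcal J_q(h,\hat g)\le C\,\mathcal J_q(h,g)\quad\text{for all } h\in\operatorname{range}(L),\ g\in\mathcal H, \tag{4.1}
$$
*where*
$$
v=\widetilde F^*L^\#h,\qquad \hat v_n=\varrho(v_n,\alpha_n|v_n|^{q-1}),\qquad \hat g=RF\hat v.
$$
*Under (2.2), the estimate holds for all $q\in[p,2]$ with $C$ independent of $q$.*

**Remark 4.2.** For $R=L^\#L$ we have $U=T$, so there is only one boundedness hypothesis. The constants can be read off from the proof. Let $M>0$ be a common bound for $T$ and $U$ on $\ell_p^{(\alpha_n)}$ that also dominates the squared Hilbert space operator norms of $T$, $U$, $LF$, and $\widetilde F^*L^\#$. Then $C=4KM^2$ works for $q=p$. Under (2.2), $C=64KM^2(b/a)^2$ works for all $q\in[p,2]$.

The proof rests on two properties of
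$$
m_q(x,\alpha)=\min\big(|x|^2,\alpha|x|^q\big).
$$

**Proposition 4.3.** *Let $q\in[p,2]$, $\alpha\ge0$, and $x,y,z\in\mathbb C$. With $\hat x=\varrho(x,\alpha|x|^{q-1})$, we have*
$$
m_q(y+z,\alpha)\le4\big(|y|^2+\alpha|z|^q\big), \tag{4.2}
$$
$$
|x-\hat x|^2+\alpha|\hat x|^q\le K\,m_q(x,\alpha). \tag{4.3}
$$

*Proof.* Either $|y+z|\le2|y|$ or $|y+z|\le2|z|$. Since $2^q\le4$, this gives (4.2).

The left side of (4.3) vanishes if $x=0$ or $\alpha=0$. Otherwise let $\lambda=\alpha|x|^{q-1}$, so that $m_q(x,\alpha)=|x|\min(|x|,\lambda)$. Then (3.1) gives $|x-\hat x|^2\le C_1^2m_q(x,\alpha)$. Moreover,
$$
|\hat x|^q\le B^2|x|^q\min\Big(1,\frac{|x|}{D\lambda}\Big).
$$
If the minimum is $1$, this follows from $|\hat x|\le B|x|$. If not, then $|x|/\lambda<D\le 1$, and it follows from (3.2), because either $\rho<\infty$ and $q\rho\ge1$, or $\rho=\infty$ and $\hat x=0$. Multiplying by $\alpha$ and using $\alpha|x|^q=\lambda|x|$, we get $\alpha|\hat x|^q\le(B^2/D)\,m_q(x,\alpha)$. ∎

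The next statement is needed only for the uniformity in $q$. It is an integrated form of (4.2).

**Proposition 4.4.** *Assume (2.2). Let $A$ be a linear operator on $\ell_2$ with $\|A\|^2\le M$ and with bound $M$ on $\ell_p^{(\alpha_n)}$. Then $A$ has bound $4Mb/a$ on $\ell_q^{(\alpha_n)}$ for every $q\in[p,2]$.*

*Proof.* The cases $q=p$ and $q=2$ are immediate from the hypotheses, so let $q=2(1-\theta)+p\theta$ with $0<\theta<1$. Given $u\in\ell_2$ and $t>0$, write $u=y+z$, where $y$ keeps the entries with $|u_n|^2\le t\alpha_n|u_n|^p$ and $z$ keeps the others. Applying (4.2) to $Au=Ay+Az$ gives
$$
\sum_n m_p\big((Au)_n,t\alpha_n\big)\le4M\big(\|y\|^2+tP_p(z)\big)=4M\sum_n m_p(u_n,t\alpha_n). \tag{4.4}
$$
For $\alpha>0$, we have
$$
\int_0^\infty m_p(x,t\alpha)\,\frac{dt}{t^{1+\theta}}=\frac{\alpha^\theta|x|^q}{\theta(1-\theta)}. \tag{4.5}
$$
This is trivial for $x=0$, and otherwise follows by splitting the integral at $t=|x|^{2-p}/\alpha$. Integrate the nonnegative series in (4.4) termwise against $t^{-1-\theta}dt$. The factor $\theta(1-\theta)$ cancels, leaving
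$$
\sum_n\alpha_n^\theta|(Au)_n|^q\le4M\sum_n\alpha_n^\theta|u_n|^q.
$$
By (2.2), replacing $\alpha_n^\theta$ with $\alpha_n$ on both sides costs at most a factor $(b/a)^{1-\theta}\le b/a$. ∎

*Proof of Theorem 4.1.* Take $M$ as in Remark 4.2. If $q>p$, replace it with $4Mb/a$. By hypothesis or by Proposition 4.4, $T$ and $U$ then have bound $M$ on $\ell_q^{(\alpha_n)}$. The relations $F\widetilde F^*=\mathrm{id}$, $LR=L$, and $LL^\#h=h$ yield
$$
h-L\hat g=LF(v-\hat v),\qquad \widetilde F^*\hat g=U\hat v,\qquad v=\widetilde F^*L^\#(h-Lg)+T\widetilde F^*g. \tag{4.6}
$$
Using first (4.3), and then (4.2) with this decomposition of $v$, we obtain
$$
\begin{aligned}
\mathcal J_q(h,\hat g)&=\|LF(v-\hat v)\|^2+P_q(U\hat v)\\
&\le KM\sum_n m_q(v_n,\alpha_n)\\
&\le4KM\big(\|\widetilde F^*L^\#(h-Lg)\|^2+P_q(T\widetilde F^*g)\big)\\
&\le4KM^2\,\mathcal J_q(h,g). \qquad ∎
\end{aligned}
$$

**Remark 4.5.** The assumption $h\in\operatorname{range}(L)$ was used only for the first identity in (4.6). For arbitrary $h\in\mathcal H'$, that identity reads
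$$
h-L\hat g=LF(v-\hat v)+(\mathrm{id}-LL^\#)(h-Lg).
$$
Hence (4.1) holds for all $h\in\mathcal H'$, with $2C+2\|\mathrm{id}-LL^\#\|^2$ in place of the constant $C$ of Remark 4.2.

## 5 Sparse Approximation

To represent $h\in\mathcal H$ by few frame elements, one penalizes the synthesis coefficients and considers
$$
\mathcal K_q(h,\omega)=\|h-F\omega\|^2+P_q(\omega),\qquad\omega\in\ell_2.
$$
As Ehler observed, this is a special case of (2.1), so the proof above also covers [3, Theorem 5.1].

**Theorem 5.1 (Ehler).** *Let $\varrho$ and $p$ be as in Theorem 4.1, and let $\widetilde F^*F$ be bounded on $\ell_p^{(\alpha_n)}$. Assume that $q=p$, or that (2.2) holds and $q\in[p,2]$. For $h\in\mathcal H$, put $v=\widetilde F^*h$ and $\hat v_n=\varrho(v_n,\alpha_n|v_n|^{q-1})$. Then both $\hat\omega=\hat v$ and $\hat\omega=\widetilde F^*F\hat v$ satisfy*
$$
\mathcal K_q(h,\hat\omega)\le C\,\mathcal K_q(h,\omega)\quad\text{for all }\omega\in\ell_2,
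$$
*with $C$ independent of $h$, $\omega$, and $q$.*

*Proof.* Apply Theorem 4.1 to the surjection $L=F:\ell_2\to\mathcal H$, with $L^\#=\widetilde F^*$ and with the standard basis of $\ell_2$ as both frames. Then $T=\widetilde F^*F$, and $U$ is either $T$ or the identity. ∎

## 6 Conclusion

Ehler's theorem follows from the two scalar inequalities (4.2) and (4.3). The shrinkage rule enters only through the constant $K$ in (4.3). The inequality (4.2) supplies both the comparison with competitors and, after one integration, the uniformity in $q$. The problem of determining the constants was raised in [3]. Remark 4.2 gives explicit admissible values, which we do not claim to be optimal.
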